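# The Price of a Reset: How Much One Recurrent Layer Must Expand to Track State

Claude

*Autonomous unpublished manuscript*

## Abstract

A token-indexed affine layer with finitely many states cannot perform conditional resets if its transitions have norm at most one. Yggdrasil meets this obstruction by adding a routed layer. We ask how large the norm must be if routing is not used. For first symbol, even pairs and modular arithmetic, any bound above one suffices. For other tasks no constant does. On a vocabulary of $V$ tokens, every finite automaton can be tracked at any norm above $\sqrt V$, and this threshold is sharp for linear readouts. With arbitrary readouts and unlimited width, the threshold is still at least $V^{1/12}$. A running product in $A_5$ with one token of context, which Yggdrasil tracks at width three and norm one, already forces norm $V^{1/12}/2$. The proof rests on a dimension-free theorem in representation theory: every non-solvable finite quotient of a compact group of real matrices has a nontrivial representation in the sixth tensor power. For nilpotent groups, in contrast, nonlinear readouts remove the cost entirely.

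## 1 Introduction

One linear recurrent layer can track any finite automaton by multiplying a one-hot state by transition matrices (Merrill et al., 2024). These matrices lengthen vectors whenever they merge states. Many architectures forbid this for stability and impose $\|A_x\|_2\le1$. Santoni (2026) proves that a token-indexed layer of this kind with finitely many reachable states cannot track the first symbol, even pairs or modular arithmetic, whatever its readout. That theorem motivates Yggdrasil, in which a tree router selects each transition from the state of the layer below.

The proof uses the constant one exactly. It leaves open whether routing supplies something that a slightly looser norm bound would not. For the three tasks above it does not, since each can be tracked at norm $1+\varepsilon$. A lower bound beyond one must also survive two freedoms. The layer may have any width, and the readout may be any function of the state. Together they allow a costly computation to be divided among many cheap channels and reassembled at the output.

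We show that non-solvable groups resist this division. Whatever readout a layer uses to track a contextual product in such a group, a polynomial of degree six in its transition products recovers a nontrivial representation of the answer. A spectral estimate then bounds the norm from below.

**Contributions.**

1. **Cheap resets.** The three tasks above, and all products in nilpotent groups with one token of context, can be tracked at norm $1+\varepsilon$ (Proposition 1, Theorem 3).
2. **Linear readouts.** The worst-case threshold on $V$ tokens is exactly $\sqrt V$ (Theorem 6).
3. **Arbitrary readouts.** The threshold is at least $V^{1/12}$, so no fixed norm bound replaces one routed layer (Theorems 5 and 6).
4. **Tensor powers.** Non-solvable quotients of compact linear groups are visible in a tensor power that depends on neither the group nor the dimension (Theorem 4).

## 2 Background and related work

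**Norms and state tracking.** RWKV-7 recognises all regular languages in four layers using copy matrices of norm $\sqrt2$ (Peng et al., 2025). Siems et al. (2025) discuss the resulting tension between stability and expressivity, and note that products of such matrices suffice in one layer. Other lower bounds constrain eigenvalues, diagonal structure or block size (Grazzi et al., 2025; Shakerinava et al., 2026; Rochau, 2027). Shikder et al. (2026) and Rochau (2027) describe tracked groups as quotients of compact matrix groups, a viewpoint that we also use. The closest result is the obstruction of Santoni (2026). We know of no earlier state-tracking lower bound that excludes a norm above one at every width.

**Quadratic norms and communication.** A family of $V$ matrices has an ellipsoidal norm within a factor $\sqrt V$ of its joint spectral radius (Blondel & Nesterov, 2005). Our general upper bound is an instance of that fact. Our bound for linear readouts adapts the discrepancy method for margins (Linial & Shraibman, 2009). The nilpotent construction follows the multiparty protocols of Raymond et al. (1998).

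**Tensor powers.** Every irreducible representation of a finite group occurs in a tensor power of a faithful one, with exponent bounded by the number of character values (Brauer, 1964). That bound grows with the group. Guralnick & Tiep (2005) study subgroups of classical groups with the same small tensor invariants as the ambient group. O'Brien et al. (2022) show that a permutation group with the same orbits on triples as a solvable group is solvable. Our setting compares an arbitrary linear group with a normal subgroup. The induction follows the reduction pattern of Aschbacher (1984).

## 3 Expansion cost

### 3.1 Layers and readouts

A *layer* over $\Sigma=\{0,\dots,V-1\}$ computes
$$h_t=A_{x_t}h_{t-1}+c_{x_t},\qquad h_0=0,$$
with arbitrary real matrices of any finite size. Its *norm* is $\max(1,\max_x\|A_x\|_2)$. It *tracks* a task if two conditions hold:

- its reachable states form a bounded set;
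- for some $\gamma>0$, words with the same last token and different labels reach states at distance at least $\gamma$.

This includes every layer with finitely many reachable states and a correct readout of $(h_t,x_t)$. The layer tracks the task *linearly* if, in addition, the label maximises logits that are affine in $h_t$, with coefficients depending on $x_t$ and a positive margin independent of length.

The *cost* $\kappa$ of a task is the infimum of the norms of layers that track it. The *linear cost* $\kappa_{\rm lin}\ge\kappa$ is the infimum for linear tracking.

Both conditions are needed for the cost to be meaningful. A scalar with decay $1/(V+1)$ records the whole input in a bounded state. A cyclic shift on $n$ coordinates with gain $(V+1)^{1/n}$ records it in separated states.

### 3.2 Pair tasks

A *table* is a map $g:\Sigma^2\to G$ whose values generate a nontrivial finite group $G$, with $g(0,y)=g(x,0)=1$. Its *pair task* has labels
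$$\theta(x_1\cdots x_t)=g(x_{t-1},x_t)\cdots g(x_1,x_2).$$
The token $0$ resets the context and preserves the product. For a unitary representation $\rho$ of $G$, let $\Gamma_\rho$ be the block matrix with $(y,x)$ block $\rho(g(x,y))$. Set
$$\mu(g)=\max\{\|\Gamma_\rho\|_2:\rho\text{ irreducible and nontrivial}\}.$$

## 4 Expansion, readouts and routing

We first construct cheap layers, then identify tasks that admit none. Appendix A contains all proofs.

### 4.1 Cheap resets

**Proposition 1 (Reset benchmarks).** *First symbol and even pairs have $\kappa_{\rm lin}=1$. Arithmetic modulo $5$ with operator precedence has $\kappa=1$ and $\kappa_{\rm lin}\ge5^{1/8}$.*

In general, the cost can be bounded in terms of how much input an automaton reads, regardless of its number of states.

**Proposition 2 (Universal bound).** *Every task given by a finite automaton has $\kappa_{\rm lin}\le\sqrt V$. If the automaton contains a clock modulo $M$ and ignores the token outside $s$ of its phases, then $\kappa_{\rm lin}\le V^{s/(2M)}$. Layers with finitely many reachable states approach both bounds.*

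### 4.2 Contextual group products

**Theorem 3 (Pair tasks).** *Every table satisfies $\mu(g)<V$, and its pair task has the following properties.*

1. *$\kappa_{\rm lin}\ge V/\mu(g)$.*
2. *If $G$ is nilpotent, then $\kappa=1$.*
3. *If $G$ is not solvable, then $\kappa\ge(V/\mu(g))^{1/6}>1$.*
4. *If $G$ is non-abelian and simple, then $\kappa\le\kappa_{\rm lin}\le\kappa^6$.*

For prime $V$ and $g(x,y)=xy\in\mathbb Z_V$, every $\Gamma_\rho$ is a Fourier matrix of norm $\sqrt V$. This task therefore has $\kappa_{\rm lin}=\sqrt V$ and $\kappa=1$, the largest possible gap. Parts 3 and 4 exclude such a collapse by means of the next theorem.

**Theorem 4 (Bounded tensor power).** *Let $H$ be a compact group of unitary operators on a finite-dimensional space $X$. Let $\varphi:H\to G$ be a continuous homomorphism onto a finite non-solvable group. Then $\rho\circ\varphi$ occurs in $\operatorname{End}(X)^{\otimes3}$ for some nontrivial irreducible representation $\rho$ of $G$.*

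Here $H$ acts on $\operatorname{End}(X)$ by conjugation. For a real representation, $\operatorname{End}(X)^{\otimes3}\cong X^{\otimes6}$. No fixed power works for $G=\mathbb Z_2$, since the sign character of the planar rotation group of order $2M$ first occurs in $X^{\otimes M}$.

### 4.3 A routing–expansion separation

**Theorem 5 (Separation).** *For every $V>484$ there is a pair task with $G=A_5$ such that*
$$\kappa_{\rm lin}\ge\sqrt V/22,\qquad\kappa\ge V^{1/12}/2 .$$
*Yggdrasil tracks this task with non-expanding transitions, using a token layer and one routed layer of width $3$ and router depth $2\lceil\log_2V\rceil$.*

Grouping tokens into blocks removes the constants and extends the bounds to every vocabulary.

**Theorem 6 (Worst case).** *For every $V\ge2$, the suprema over finite-automaton tasks on $V$ tokens satisfy*
$$\sup\kappa_{\rm lin}=\sqrt V,\qquad V^{1/12}\le\sup\kappa\le\sqrt V .$$
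*The lower bounds persist if transitions and inputs may depend on a window of recent tokens of any fixed length.*

For bytes, $V^{1/12}=2^{2/3}$ already exceeds the norm $\sqrt2$ of a copy matrix.

## 5 Conclusion

The reset benchmarks need only an arbitrarily small amount of expansion. Contextual products in $A_5$ can need expansion polynomial in the vocabulary, at every width and for every readout. One routed layer tracks the same products at norm one.

**Limitations.** For arbitrary readouts we locate the worst-case exponent only between $1/12$ and $1/2$. We do not decide which pair tasks over solvable non-nilpotent groups have cost one. The lower bounds concern tracking at all lengths by a fixed layer, and the cheap constructions lose margin or gain width as their norm approaches one. Theorem 4 depends on the classification of finite simple groups through Schreier's conjecture.

## A Proofs

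**Conventions.** For matrices $B_x$ and a word $w=x_1\cdots x_T$, write $B_w=B_{x_T}\cdots B_{x_1}$. Constructions may use complex coordinates and a nonzero initial state. Realifying and subtracting the initial state leave the transition norms unchanged.

*Linear form.* Let a layer have bounded states and norm less than $\beta$. The matrices
$$B_x=\begin{pmatrix}A_x&\eta c_x\\0&1\end{pmatrix}$$
update $(h,1/\eta)$, starting from $v_0=(0,1/\eta)$. They satisfy $\|B_x\|\le\beta$ for small $\eta>0$. We restrict them to the span of the reachable vectors. The products $B_w$ are then uniformly bounded, because they map a fixed basis of reachable vectors into a bounded set. Affine logits become linear functions of $B_wv_0$.

### A.1 Universal bound

*Proof of Proposition 2.* Let $E_x$ be the one-hot transition matrices and $\bar E=V^{-1}\sum_xE_x$. For $\lambda>1$, the vector $\pi=\sum_{t\ge0}\lambda^{-t}\bar E^t\mathbf 1$ is positive and satisfies $\bar E\pi\le\lambda\pi$. Rescale the coordinates so that $\|h\|^2=\sum_qh_q^2/\pi_q$. Cauchy–Schwarz gives
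$$(E_xh)_{q'}^2\le(E_x\pi)_{q'}\sum_{q:\,qx=q'}h_q^2/\pi_q .$$
Since $E_x\pi\le V\lambda\pi$, we obtain $\|E_x\|\le\sqrt{V\lambda}$. The state is a scaled one-hot vector, so the readout is linear.

With a clock, $E_x$ maps the coordinates of each phase to those of the next. At a phase that ignores the token, $E_x=\bar E$, so this block has norm at most $\sqrt\lambda$. Rescaling the phases makes all $M$ block bounds equal to their geometric mean $\sqrt\lambda\,V^{s/(2M)}$. Let $\lambda\to1$. ∎

### A.2 Linear readouts

**Lemma 7 (Transfer bound).** *If $\|C_x\|\le\beta$ for all $x$ and $\rho$ is unitary, then*
$$\Big\|\sum_{w\in\Sigma^T}C_w\otimes\rho(\theta(w))\Big\|\le V\beta^T\|\Gamma_\rho\|^{T-1}.$$
*The same holds for the sum over words with a given last token.*

*Proof.* Let $\Delta$ be block diagonal with blocks $C_x\otimes I$. Let $\Gamma$ have $(y,x)$ block $I\otimes\rho(g(x,y))$, so that $\|\Gamma\|=\|\Gamma_\rho\|$. The $(y,x)$ block of $(\Delta\Gamma)^{T-1}\Delta$ is the sum over words that start with $x$ and end with $y$. Adding all blocks, or one row of blocks, costs a factor at most $V$. ∎

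*Proof of Theorem 3, strict inequality and part 1.* For every family of vectors $(\xi_x)$ and every $y$,
$$\Big\|\sum_x\rho(g(x,y))\xi_x\Big\|^2\le V\sum_x\|\xi_x\|^2 .$$
Hence $\|\Gamma_\rho\|\le V$. Equality requires a nonzero family for which $\rho(g(x,y))\xi_x$ is independent of $x$ for each $y$. Taking $y=0$ makes all $\xi_x$ equal. Comparing with $x=0$ then shows that every $\rho(g(x,y))$ fixes this vector. This is impossible for a nontrivial irreducible $\rho$, so $\mu(g)<V$.

Now take a layer of norm less than $\beta$ whose logits $f_c(w)$ have margin $\gamma$. The correct logit exceeds the mean logit by at least $\gamma/2$. Fourier inversion on $G$ gives
$$\frac\gamma2V^T\le\sum_{w\in\Sigma^T}\sum_{c\in G}f_c(w)\,\frac1{|G|}\sum_{\rho\ne1}\dim\rho\;\operatorname{tr}\big(\rho(\theta(w))\rho(c)^{-1}\big).\tag{1}$$
For a fixed last token, $f_c(w)$ is linear in $B_w$. Lemma 7 bounds the right side by $O((\beta\mu(g))^T)$. Letting $T\to\infty$ gives $\beta\ge V/\mu(g)$. ∎

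### A.3 Cheap tasks

*Proof of Proposition 1.* *First symbol and even pairs.* Start from $(a,m)=(1,0)$ and apply $(a,m)\leftarrow(0,m\pm\eta a)$, with the sign given by the token. The norm is $\sqrt{1+\eta^2}$ and $m$ records the first symbol. Multiplying $m$ by the sign of the current token decides even pairs.

*Modular arithmetic, upper bound.* Let $5\mid M$ and $\zeta=e^{2\pi i/M}$. Let $e_1,\dots,e_4$ be the standard basis of $\mathbb C^4$, with indices modulo $5$ and $e_0=0$. We maintain
$$(z,u)=(\zeta^a,\ \eta\zeta^ae_\tau),$$
where $a$ is congruent modulo $5$ to the sum of finished terms and $\tau$ is the signed product in the current term. Initially $a=0$ and $\tau=1$.

A residue $r$ keeps $z$ and applies $e_\tau\mapsto e_{r\tau}$, and $\times$ applies the identity. Both have norm one. The operators $\pm$ apply
$$z'=z+\eta^{-1}\sum_{\tau=1}^4(\zeta^\tau-1)u_\tau,\qquad u'=\eta z'e_{\pm1}.$$
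This map has squared norm $(1+\eta^2)(1+\eta^{-2}\sum_\tau|\zeta^\tau-1|^2)$, which approaches $1$ if we take $\eta$ small and then $M$ large. There are finitely many states, and each determines the label $a+\tau\bmod5$.

*Modular arithmetic, lower bound.* The $25^T$ words $x_1{\times}y_1+\dots+x_T{\times}y_T+0$ have labels $\sum_ix_iy_i$. Let $\omega\ne1$ be a fifth root of unity. Factoring through a block row, a Fourier matrix and a block column gives
$$\Big\|\sum_{x,y}\omega^{xy}B_+B_yB_\times B_x\Big\|\le5^{3/2}\beta^4 .$$
The argument of (1) on these words yields $25\le5^{3/2}\beta^4$. ∎

*Proof of Theorem 3, part 2.* For a finite nilpotent group there are $d$ and $q$ such that the product of a word is determined by the numbers, modulo $q$, of occurrences of its scattered subwords of length at most $d$ (Thérien, 1983). Apply this to the word with letters $g(x_{t-1},x_t)$.

Split each count according to the residues modulo $M$ of the positions involved. Each resulting count is computed by a finite automaton with a clock modulo $M$ that reads tokens in at most $2d$ phases. It stores the last token read and one counter for each prefix of the subword. Take the direct sum of the layers given by Proposition 2. It has finitely many states, its state determines $\theta$, and its norm is the largest norm of a summand. Thus $\kappa\le V^{d/M}$ for every $M$. ∎

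### A.4 Full subgroups

A *component* of a finite group is a subnormal quasisimple subgroup. An irreducible linear group is *primitive* if it permutes no nontrivial direct-sum decomposition. We use the following standard results (Gorenstein, 1980; Cameron, 1999; Aschbacher, 2000).

**Fact 8.**

- (a) *Schreier's conjecture.* Every finite non-abelian simple group has a solvable outer automorphism group. So does every compact connected simple Lie group.
- (b) *O'Nan–Scott.* A finite primitive permutation group either preserves a product structure $\Omega=\Delta^m$ with $m\ge2$, permuting the coordinates transitively, or is affine, almost simple or diagonal. A diagonal group has socle $S^m$ with $S$ non-abelian simple, acts on the cosets of the diagonal, and lies in $S^m.(\operatorname{Out}S\times\operatorname{Sym}m)$.
- (c) *Generalised Fitting subgroup.* Distinct components commute. The common centraliser of the components and of the largest normal $r$-subgroups, over all primes $r$, is abelian.
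- (d) *Thompson.* A finite $r$-group $P$ has a characteristic subgroup $C$ such that $C/Z(C)$ is elementary abelian and the automorphisms of $P$ trivial on $C$ form an $r$-group.
- (e) An $r$-group with a unique subgroup of order $r$ is cyclic or generalised quaternion.
- (f) *Clifford.* A normal subgroup of a primitive linear group acts as a multiple of one irreducible module. Over a finite field or $\mathbb C$, an absolutely irreducible module of a central product is a tensor product of absolutely irreducible modules of the factors.

In Appendices A.4 and A.5, $\varphi:H\to G$ is onto a finite **non-abelian simple** group, and $N=\ker\varphi$. Call $K\le H$ *full* if $\varphi(K)=G$. A subnormal subgroup is either full or contained in $N$. An action *carries* $\varphi$ if its kernel is not full, in which case $\varphi$ factors through the action. We write $C_H(\cdot)$ for centralisers and use subscripts for stabilisers.

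**Lemma 9.**

1. *If $K$ is full, $K'\trianglelefteq K$ and $K/K'$ is solvable, then $K'$ is full.*
2. *Two full subgroups that normalise each other have full intersection.*
3. *Let $H$ act faithfully on a disjoint union, product or direct sum of $X_1,\dots,X_m$, permuting the parts transitively. Either the action on indices carries $\varphi$, or the stabiliser $H_1$ of the first index is full and its action on $X_1$ carries $\varphi$.*

*Proof.* In part 1, $\varphi(K')$ is normal in $G$ with solvable quotient. In part 2, the intersection contains the commutator subgroup of the pair, whose image is $[G,G]=G$.

For part 3, suppose that the kernel $K$ on indices is full. Then so is $H_1$. If the kernel $K_1$ of $H_1$ on $X_1$ were full, then $K\cap K_1$ would be full by part 2. Its finitely many conjugates are full and normal in $K$, and they intersect trivially. This contradicts part 2. ∎

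**Lemma 10 (Normal structure).** *Let $H$ be finite with all abelian normal subgroups cyclic. Then one of the following holds.*

- (I) *Some component $S$ is full, normal in $H$ and centralised by $N$.*
- (II) *The action of $H$ on its set of components carries $\varphi$.*
- (III) *For some prime $r$, $H$ has a normal $r$-subgroup $C$ with cyclic centre $Z$, such that $U=C/Z$ is elementary abelian and the action on $U$ carries $\varphi$.*

*Proof.* Suppose a component $S$ is full. Two full subgroups cannot commute, so $S$ is the only full component and is normal. Then $[N,S]\le N\cap S\le Z(S)$. As $S$ is perfect, the three subgroups lemma gives $[N,S]=1$. This is (I).

Otherwise the product $E$ of the components lies in $N$. By Fact 8(c) and Lemma 9(2), either $C_H(E)\le N$ or $C_H(P)\le N$ for some normal $r$-subgroup $P$.

In the first case, let $K$ be the kernel of the action on components. Then $K/EC_H(E)$ embeds in a product of outer automorphism groups of simple groups. It is solvable, so $K$ is not full. This is (II).

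In the second case, take $C\le P$ from Fact 8(d). Its centre is cyclic, and $C_H(C)/C_H(P)$ is an $r$-group. The group $C_H(U)/C_H(C)$ is solvable, because $\operatorname{Aut}Z$ is abelian and automorphisms trivial on both $Z$ and $U$ commute. By Lemma 9(1), $C_H(U)$ is not full. This is (III). ∎

### A.5 Three points

**Proposition 11.** *Let $H$ be finite.*

- (A) *If an action on a finite set $\Omega$ carries $\varphi$, then some three points have a pointwise stabiliser that is not full.*
- (B) *If a linear action on a finite $\mathbb F_p$-space $W$ carries $\varphi$, then some two vectors have a pointwise stabiliser that is not full.*

Repetitions are allowed. Since $\operatorname{Sym}3$ is solvable, (A) and Lemma 9(1) also give a subset of $\Omega$ whose *setwise* stabiliser is not full. Call such a subset a *witness*.

*Proof.* We induct on the cardinality of the set or space, proving (B) before (A) at each cardinality. We may assume that the action is faithful.

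*Step 1 (reductions for B).* Suppose $W$ has a proper nonzero submodule $W'$. The kernels on $W'$ and $W/W'$ intersect in a $p$-group, so one of these two actions carries $\varphi$. Apply induction, lifting the vectors in the quotient case.

Suppose $H$ is irreducible and permutes a decomposition $W=\bigoplus_iW_i$ with at least two summands. Apply Lemma 9(3). If the action on indices carries $\varphi$, take a vector whose support is a witness. Otherwise take two vectors of $W_1$ by induction. They are not both zero, so their stabiliser in $H$ lies in $H_1$.

We may now assume that $H$ is primitive. By Fact 8(f), every normal subgroup is faithful on each of its irreducible submodules. Abelian normal subgroups are therefore cyclic, and Lemma 10 applies.

*Step 2 (case I).* Take $w\ne0$ in an irreducible $S$-submodule $W_0$. The stabiliser $H_w$ preserves $W_0$, which is the span of $Sw$. The subgroup $N\cap H_w$ acts trivially on $W_0$ because it centralises $S$. Conversely, an element acting trivially on $W_0$ centralises $S$ and therefore lies in $N$.

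If $H_w$ is full, it thus moves some $w'\in W_0$. Then $H_{w,w'}$ is a proper subgroup of $H_w$ containing $N\cap H_w$, so it is not full.

*Step 3 (case II).* Let $S_1,\dots,S_m$ be the components and $W_0$ an irreducible submodule for their product. Over its endomorphism field, $W_0=\bigotimes_iW_i$ with every $\dim W_i\ge2$. In particular $m<|W|$, so induction gives a witness $I\subseteq\{1,\dots,m\}$.

Choose $w=\bigotimes_iw_i\ne0$. For $i\in I$ choose $s_i\in S_i$ that moves the line through $w_i$, and put $w'=(\prod_{i\in I}s_i)w$. Then $w'\in(\prod_{j\in J}S_j)w$ exactly when $J\supseteq I$. Hence $H_{w,w'}$ preserves $I$ and is not full.

*Step 4 (case III).* Irreducibility gives $r\ne p$. For $1\ne z\in Z$, the subgroup $\langle z\rangle$ is normal in $H$, so $z$ fixes no nonzero vector. Every $c\in C\setminus Z$ is conjugate in $C$ to $cz$ for some such $z$. After extending scalars, the Brauer character of $c$ therefore vanishes on each eigenspace of $Z$. It follows that every subgroup of $C$ meeting $Z$ trivially acts on $W$ as a multiple of its regular module.

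Let $B\le C$ be maximal with $B\cap Z=1$. It embeds in $U$, so it is elementary abelian. Choose $w\ne0$ fixed by $B$. The stabiliser of $w$ in $C$ meets $Z$ trivially and hence equals $B$. So $H_w$ normalises $B$. We may assume that $H_w$ is full.

The commutator defines a non-degenerate alternating form on $U$, which $H$ preserves up to scalars. The image $\bar B$ of $B$ is isotropic. By maximality of $B$, every subgroup of order $r$ in $C_C(B)/B$ lies in the cyclic group $ZB/B$. By Fact 8(e), the quotient $\bar B^\perp/\bar B$ has dimension at most one, or dimension two with $r=2$. Its general linear group is solvable in either case.

Let $K$ be the kernel of $H_w$ on the set of hyperplanes of $B$. It acts by scalars on $\bar B$, and hence also on $U/\bar B^\perp$. Its image in $\operatorname{GL}(U)$ is therefore solvable. Since $\varphi$ factors through the action on $U$, the group $K$ is not full. There are fewer than $|B|\le\dim W$ hyperplanes, so induction gives a witness $I$ for this action of $H_w$.

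For a hyperplane $B'$, let $W_{B'}$ be the sum of the irreducible $B$-submodules with kernel $B'$. These spaces are nonzero and independent, and $H_w$ permutes them. Let $w'$ be a sum of one nonzero vector from each $W_{B'}$ with $B'\in I$. Then $H_{w,w'}$ preserves $I$. This proves (B).

*Step 5 (reductions for A).* If $H$ is intransitive, some orbit carries $\varphi$ by Lemma 9(2), and induction applies. If $H$ is transitive and imprimitive, apply Lemma 9(3) to a block system. Induction gives either three blocks, in each of which we choose a point, or three points of one block.

If $H$ is primitive and preserves $\Omega=\Delta^m$, apply Lemma 9(3) to the coordinates. In the first case, take two points that differ exactly on a witness. In the second, induction gives three points of $\Delta$, which we may take not all equal. Use them as the first coordinates of three points of $\Omega$ that agree elsewhere. The stabiliser of these points fixes the first index and the three values.

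*Step 6 (remaining primitive groups).* Suppose a minimal normal subgroup is not contained in $N$. It is transitive and meets $N$ trivially, so $N$ centralises it and has trivial point stabilisers. Thus $\varphi$ is injective on a point stabiliser $H_\alpha$. If $H_\alpha$ is full, any point $\alpha'$ that it moves gives $|H_{\alpha,\alpha'}|<|G|$.

Otherwise the socle lies in $N$, and Fact 8(a) excludes the almost simple case. In the affine case the stabiliser of the origin is full and faithful. Take the origin and the two vectors given by (B).

In the diagonal case, Fact 8(a) shows that the action on the $m$ simple factors carries $\varphi$. Take a witness $I$. Let $\alpha$ be the diagonal, and let $\alpha'$ be the coset of the tuple equal to a fixed $s\ne1$ on $I$ and to $1$ elsewhere. An element of $H_\alpha$ applies one automorphism of $S$ to all entries and permutes them. The partition of the entries by equality depends only on the coset. Hence $H_{\alpha,\alpha'}$ preserves $\{I,I^c\}$, and a subgroup of index at most two preserves $I$. Lemma 9(1) completes the proof. ∎

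### A.6 Bounded tensor power

*Proof of Theorem 4.* It suffices to find a tensor in $\operatorname{End}(X)^{\otimes3}$ fixed by $N=\ker\varphi$ and not by $H$, because $G$ acts on the $N$-fixed tensors. A non-solvable group has a subgroup with a non-abelian simple quotient. Passing to its preimage and composing with that quotient shrinks $H$ and enlarges $N$. We may therefore assume that $G$ is simple.

We use one observation repeatedly.

(∗) If $H$ permutes a linearly independent set of tensors and the stabiliser of one is not full, then the sum of its $N$-orbit is fixed by $N$ and not by $H$.

Indeed, its $N$-orbit is then smaller than its $H$-orbit. Tensors of lower order are padded with identity operators. We induct on $\dim X$.

*Step 1 (reducible and imprimitive groups).* If $X$ is reducible, a proper summand $X_1$ carries $\varphi$ by Lemma 9(2). Apply induction and the inclusion $\operatorname{End}(X_1)\subseteq\operatorname{End}(X)$.

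Suppose $H$ transitively permutes a decomposition $X=\bigoplus_iX_i$ with at least two summands and projections $p_i$. If the action on indices carries $\varphi$, apply Proposition 11(A) and (∗) to the tensors $p_i\otimes p_j\otimes p_k$.

Otherwise Lemma 9(3) and induction give $\xi\in\operatorname{End}(X_1)^{\otimes3}$ fixed by $N\cap H_1$ and not by $H_1$. Sum its translates over $N/(N\cap H_1)$. The result is an $N$-fixed element of $\bigoplus_i\operatorname{End}(X_i)^{\otimes3}$ with first component $\xi$, so $H_1$ does not fix it.

*Step 2 (primitive groups that are finite modulo scalars).* The scalars in $H$ lie in $N$ and act trivially on $\operatorname{End}(X)$. We may thus replace $H$ by the finite group $(\mathrm U(1)H)\cap\mathrm{SU}(X)$, which has the same projective image. Its abelian normal subgroups are scalar, so Lemma 10 applies.

In case (I), a non-central element of $S$ is an operator fixed by $N$ and not by $H$.

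In case (II), write $X=X_1\otimes\dots\otimes X_m\otimes Y$, where the span of the component $S_i$ is $\operatorname{End}(X_i)$ and $\dim X_i\ge2$. For $I\subseteq\{1,\dots,m\}$, let $\sigma_I\in\operatorname{End}(X\otimes X)$ swap the two copies of $X_i$ for each $i\in I$. These operators are independent, since the identity and the swap are independent on each factor. Every isomorphism between full complex matrix algebras is induced by an isomorphism of the underlying spaces, and so preserves swaps. Hence $H$ permutes the $\sigma_I$ as it permutes the sets $I$. Apply (∗) to a witness.

In case (III), $Z$ is scalar. Every $c\in C\setminus Z$ is conjugate to a different scalar multiple of itself, so it has trace zero. Representatives of the cosets of $Z$ are therefore orthogonal operators. The tensor
$$c\otimes c'\otimes(cc')^{-1}$$
depends only on $(cZ,c'Z)\in U^2$. These tensors are independent, and $H$ permutes them as it permutes $U^2$. Apply Proposition 11(B) and (∗).

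*Step 3 (other primitive groups).* The identity component of $H$ is now non-abelian, since otherwise it would be scalar. Its derived subgroup $E$ is a central product of compact simple Lie groups, and it lies in $N$.

If $C_H(E)\le N$, Fact 8(a) shows, as in Lemma 10, that the action on the simple factors carries $\varphi$. The argument of case (II) then applies.

If $C_H(E)$ is full, write $X=X'\otimes Y$ with $E$ irreducible on $X'$ and $\dim X'\ge2$. The group $H$ acts projectively on both factors. The kernel on $X'$ is full, and the two kernels intersect in scalars. By Lemma 9(2), $\varphi$ factors through the projective action on $Y$. Apply induction to the preimage in $\mathrm U(Y)$ of this projective group, and use $\operatorname{End}(Y)\subseteq\operatorname{End}(X)$. ∎

### A.7 Arbitrary readouts

*Proof of Theorem 3, parts 3 and 4.* Take a tracking layer of norm less than $\beta$, in linear form.

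*Step 1 (a compact group).* The closure $\mathcal S$ of $\{B_{w0}:w\in\Sigma^*\}$ is a compact semigroup. If $\theta(u0)\ne\theta(w0)$, then $\|(B_{u0}-B_{w0})v_0\|\ge\gamma$. Also $\theta(u0w0)=\theta(w0)\theta(u0)$. Hence $B_{w0}\mapsto\theta(w0)=\theta(w)$ extends to a continuous homomorphism $\varphi:\mathcal S\to G$. It is onto because $\theta(xy0)=g(x,y)$.

Every compact semigroup contains an idempotent $e$ for which $H=e\mathcal Se$ is a compact group (Hofmann & Mostert, 1966). Since $\varphi(e)=1$, we have $\varphi(H)=G$. The group $H$ acts faithfully on the range of $e$ and preserves some real inner product there. Let $X$ be the complexification of this range.

*Step 2 (a readout of degree six).* By Theorem 4, there is a nontrivial irreducible $\rho$ for which $\rho\circ\varphi$ is a direct summand of $X^{\otimes6}$. For every word $w$, the element $eB_0B_we$ lies in $H$ and has image $\theta(w)$. Absorbing the fixed factors gives linear maps $P$ and $Q$ with
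$$\rho(\theta(w))=P\,B_w^{\otimes6}\,Q\qquad\text{for all }w.\tag{2}$$

*Step 3 (growth).* The operator $\sum_{w\in\Sigma^T}\rho(\theta(w))\otimes\bar\rho(\theta(w))$ has the eigenvalue $V^T$, because $\rho\otimes\bar\rho$ has a nonzero fixed vector. By (2) and Lemma 7 with $C_x=B_x^{\otimes6}$, its norm is $O((\beta^6\mu(g))^T)$. Thus $\beta^6\ge V/\mu(g)$, which proves part 3.

*Step 4 (simple groups).* If $G$ is simple, then $\rho$ is faithful and some vector $v$ has trivial stabiliser. Run the transitions $B_x^{\otimes6}$ from $Qv$. The states $h$ are bounded and satisfy $Ph=\rho(\theta(w))v$. The logits $\operatorname{Re}\langle\rho(c)v,Ph\rangle$ select $c=\theta(w)$ with a fixed positive margin. Hence $\kappa_{\rm lin}\le\beta^6$, which proves part 4. ∎

### A.8 Separation

*Proof of Theorem 5.* *Table.* Choose $g(x,y)\in A_5$ independently and uniformly for $x,y\ne0$. The group has four nontrivial irreducible representations, each of dimension at most $5$. For one of them and unit vectors $\xi,\xi'$, consider
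$$\operatorname{Re}\sum_{x,y\ne0}\langle\xi'_y,\rho(g(x,y))\xi_x\rangle .$$
Its terms are independent, have mean zero and are bounded by $\|\xi'_y\|\|\xi_x\|$. By Hoeffding's inequality, it exceeds $10\sqrt V$ with probability at most $e^{-50V}$.

The unit sphere has a $1/4$-net of size at most $9^{10V}$, and an operator norm is at most twice the maximum over pairs from such a net. Since $4\cdot9^{20V}e^{-50V}<1$, some table gives norm at most $20\sqrt V$ on the random part of every $\Gamma_\rho$. The row and column indexed by $0$ add at most $2\sqrt V$. So $\mu(g)\le22\sqrt V<V$.

The entries generate $A_5$. Otherwise, by Frobenius reciprocity, the subgroup they generate would fix a nonzero vector in some nontrivial irreducible representation, giving $\mu(g)=V$. Theorem 3 and $22^{1/6}<2$ yield both lower bounds.

*Routed construction.* The token layer updates $(a,a',k)\leftarrow(x_t,a,1)$ from zero, which uses a partial permutation. The router reads the bits of $x_t$. It then finds $a'=x_{t-1}$ by binary search with the tests $a'-(j+\frac12)k>0$, whose signs survive RMS normalisation.

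Let $\rho:A_5\to\mathrm{SO}(3)$ be the icosahedral representation, and let $v$ have trivial stabiliser. The expert for $(x,y)$ applies $h\mapsto\rho(g(x,y))(h+v)-v$. Then $h_t+v=\rho(\theta(w))v$, and the logits $\langle\rho(c)v,h_t+v\rangle$ have a fixed positive margin. This is the group construction of Santoni (2026), with the expert addressed by two tokens. ∎

*Proof of Theorem 6.* Proposition 2 gives the upper bounds. For the lower bounds, allow the coefficients to depend on the current token and the previous $\ell\ge0$ tokens, with zero padding at the start. Take $m$ with $V^m>484$.

Divide the input into blocks of length $m+\ell$, and read the first $m$ tokens of each block as one letter of an alphabet of size $V^m$. Label each prefix by the pair task of Theorem 5 on its completed blocks. A finite automaton computes this task.

Restrict a tracking layer of norm $\beta$ to inputs whose blocks end in $\ell$ zeros. Each block then applies an affine map that depends only on its letter and has linear part of norm at most $\beta^{m+\ell}$. These maps form a layer that tracks the pair task. Hence $\beta^{m+\ell}\ge V^{m/12}/2$, and $\beta^{m+\ell}\ge V^{m/2}/22$ if the tracking is linear. Let $m\to\infty$. ∎
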